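\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\ran}{range}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Tb}{\overline{\Theta}}
\allowdisplaybreaks

\title{Simple Models of Completely Monotone Processes:\\ A Minimum-Entropy Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An agent forecasts with the $d$-state linear-Gaussian model closest to the truth in Kullback--Leibler divergence. Molavi (2022) characterizes this model for $d=1$, and for larger $d$ under a Markov restriction. This paper characterizes it for every $d$, without that restriction, when the true autocovariances are completely monotone. The class includes all linear combinations of independent, possibly unobserved, AR(1) shocks with nonnegative persistence. A best model exists. It keeps the true loadings and replaces the true persistence operator by the compression of rank at most $d$ that makes the observables look most predictable. Three consequences follow within this class. The agent weakly under-extrapolates every present value from its variable's current level. With one observable and too few states, she nevertheless overreacts in exactly $d$ separate windows of forecast horizons, so the signs of standard forecast-error regressions identify $d$. And there are two independent variables whose long-horizon forecasts become perfectly correlated under every best two-state model.
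\end{abstract}

\section{Introduction}

The models people use to forecast have far fewer moving parts than the economy. Molavi (2022) turns this observation into a theory with a single parameter. An agent may use any linear-Gaussian state-space model with $d$ states. She adopts a \emph{pseudo-true} model, one with the smallest Kullback--Leibler divergence rate from the truth.

To draw predictions from this theory, one has to know what the pseudo-true model looks like. Molavi finds it when $d=1$. For $d>1$, he assumes that the lag-one autocovariance is symmetric and requires the agent's model to be Markovian in the observables. He leaves open whether the Markov requirement is harmless for exponentially ergodic processes. The requirement removes a main reason for having latent states, which is to infer from history what cannot be read from current data.

This paper treats the unrestricted problem for every $d$ and any number of observables. The assumption on the truth is that its autocovariances are \emph{completely monotone}. In the leading case, the observables are linear combinations of independent AR(1) shocks with nonnegative persistence. The shocks may outnumber the observables, and there may be infinitely many of them.

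The main result, Theorem~\ref{thm:main}, is a variational principle. Write the true autocovariances as $H^*F^lH$, where $H$ holds the loadings and $F$ the persistences of the shocks. Every pseudo-true model has autocovariances
\[
H^*\big(F^{1/2}PF^{1/2}\big)^lH
\]
for an orthogonal projection $P$ of rank at most $d$. Among models of this form, the pseudo-true ones are exactly those with the lowest entropy rate. The agent thus behaves as if she knew the true loadings, had to discard all but $d$ dimensions of persistence, and kept the dimensions that make the world look most predictable. She could entertain cycles, lead--lag patterns, or shocks more persistent than any true shock, but she never does.

The principle determines the direction of her mistakes. For every variable and every discount factor, her error in forecasting the present value has nonnegative covariance with the variable's current level (Theorem~\ref{thm:under}). This uniform bias hides a rigid pattern across horizons. If there is one observable and $d$ states are too few to describe it, she underreacts one period ahead and at all long horizons, and she overreacts in exactly $d$ separate windows in between (Theorem~\ref{thm:windows}). The count is the same for the regression of errors on revisions in Coibion and Gorodnichenko (2015). It identifies $d$ without knowledge of the number, size, or persistence of the shocks.

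Simple models can also create comovement where there is none. Theorem~\ref{thm:comove} gives two independent variables for which every pseudo-true two-state model consists of two factors common to both. The correlation between the agent's forecasts of the two variables tends to $1$ or $-1$ with the horizon, and the two signs fit the data equally well.

Complete monotonicity is a substantive assumption. It excludes hump-shaped dynamics and the lead--lag patterns produced by capital accumulation, so it does not cover Molavi's business-cycle application. Proposition~\ref{prop:outside} gives a sense in which it is necessary for the main result. That proposition also extends one of Molavi's findings, that the agent gets the unconditional variance right, to every $d$ without complete monotonicity.

\paragraph*{Related Literature.}
Pseudo-true models describe the limit of misspecified Bayesian learning (Berk, 1966). Rabin and Vayanos (2010) study them in a filtering problem with a specific behavioral error. Molavi (2022) is the closest paper, and I use his framework throughout. Molavi, Tahbaz-Salehi, and Vedolin (2024) relate the predictability of returns and forecast errors at different horizons to the number of factors agents can entertain. Angeletos, Huo, and Sastry (2021) document underreaction followed by overreaction. Eliaz, Spiegler, and Weiss (2021) show that a misspecified causal model can make independent variables appear correlated. There the false structure is chosen by a researcher, while here it is selected by fit.

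The proofs borrow from least-squares ($\mathcal H_2$) model reduction. Optimal reduced systems interpolate the full system (Meier and Luenberger, 1967), and interpolants can be built by projection (Grimme, 1997). Lemma~\ref{lem:match} uses this construction. For scalar symmetric systems, Flagg, Beattie, and Gugercin (2012) show that a projected transfer function lies below the original one, and they count the zeros of the error. Lemma~\ref{lem:compress} is the matrix version of their inequality. Benner and Breiten (2014) bound the squared $\mathcal H_2$ error of a symmetric projection by a difference of squared norms, and Lemma~\ref{lem:pess} is a likelihood counterpart. Baratchart and Wielonsky (1993) study the related scalar problem of approximating Stieltjes integrals. The likelihood differs from least squares because it weights errors by the inverse of the model being chosen. I deal with this by determining the sign structure of that inverse.

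In time series, McVinish (2008) finds the scalar completely monotone processes with extreme prediction error given finitely many autocovariances. Georgiou (2006) and Lindquist (2007) study entropy and prediction-error problems in which the filter is fixed in advance. Song (2026) derives the rate at which forecast risk falls with the number of states under long memory. To my knowledge, the global minimizers of the divergence have not previously been characterized for the class considered here.

\paragraph*{Outline.}
Section~\ref{sec:frame} sets up the problem. Section~\ref{sec:char} states the characterization, and Section~\ref{sec:behav} derives its implications for forecasts. Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Framework}\label{sec:frame}

\subsection{Environment}

An agent observes the history of $y_t\in\R^n$, $t\in\mathbb Z$. The true process has mean zero and is stationary and purely non-deterministic. It has finite second moments, a finite entropy rate, and a nonsingular innovation variance. It need not be Gaussian. Its expectation operator is $\EE$, and its autocovariances are $\Gamma_l=\EE[y_ty_{t-l}']$. Its spectral density $f$ has Fourier series $\sum_l\Gamma_l\zeta^l$, where $\zeta=e^{-i\omega}$. I write $\oint$ for the average over $\omega\in[-\pi,\pi]$ and $\preceq$ for the positive semidefinite order.

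\begin{definition}
The true process is \emph{completely monotone} if
\[
\Gamma_l=\int_{[0,1)}a^l\,d\mu(a),\qquad l=0,1,\dots,
\]
for a finite measure $\mu$ whose values are real symmetric positive semidefinite matrices.
\end{definition}

Suppose $y_t=H'\xi_t$, where $\xi_t$ collects $m$ independent AR(1) shocks with unit variances and persistences $\alpha_i\in[0,1)$. Then $y_t$ is completely monotone. White measurement error is the case $\alpha_i=0$. The definition also covers the long-memory aggregates of Granger (1980).

Every completely monotone process can be written as
\begin{equation}\label{eq:HF}
\Gamma_l=H^*F^lH,\qquad l\ge0.
\end{equation}
Here $H$ maps $\R^n$ into a real Hilbert space $\HH$, and $F$ is a self-adjoint operator with $0\le\langle u,Fu\rangle<\langle u,u\rangle$ for $u\ne0$. With finitely many shocks, take $\HH=\R^m$ and $F=\diag(\alpha_i)$. In general, take $\HH=L^2(\mu)$, let $Hc$ be the constant function $c$, and let $F$ be multiplication by $a$. I fix one such representation.

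\subsection{Simple Models}

A model is a stationary mean-zero Gaussian process with nonsingular variance. I identify it with its spectral density $g$, and write $\Gamma^g_l$ for its autocovariances and $E^g_t$ for its forecasts. A matrix is \emph{convergent} if its spectral radius is less than one.

The set $\Theta_d$ of \emph{$d$-state models} is that of Molavi (2022). Its elements have the form
\begin{equation}\label{eq:ss}
z_t=Az_{t-1}+w_t,\qquad y_t=B'z_t+v_t,
\end{equation}
where $z_t\in\R^d$, $A$ is convergent, and $w_t$ and $v_t$ are independent white noises with variances $Q\succ0$ and $R\succeq0$.

A \emph{$d$-factor model} is a sum of at most $d$ independent AR(1) factors and white noise:
\begin{equation}\label{eq:factor}
\Gamma_0^g=R+\sum_{j=1}^kb_jb_j',\qquad \Gamma_l^g=\sum_{j=1}^ka_j^l\,b_jb_j'\quad(l\ge1),
\end{equation}
with $k\le d$, $a_j\in(0,1)$, $b_j\in\R^n$, and $R\succeq0$. Every $d$-factor model belongs to $\Theta_d$.

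The results also cover agents who allow the two noises in \eqref{eq:ss} to be correlated. Let $\Tb_d$ be the set of models such that $g(\omega)\succ0$ for all $\omega$ and $\Gamma^g_l=CA^{l-1}\overline C'$ for $l\ge1$, with $A$ a convergent $d\times d$ matrix. The set $\Tb_0$ consists of white noises. Since $Q\succ0$, a vector annihilated by the spectral density of \eqref{eq:ss} at some frequency is annihilated by both $B$ and $R$, and hence by the variance. Therefore $\Theta_d\subseteq\Tb_d$.

I use a standard result of stochastic realization theory (Lindquist and Picci, 2015). A model is in $\Tb_d$ if and only if it has an \emph{innovations form}
\begin{equation}\label{eq:innov}
y_t=Cx_{t-1}+e_t,\qquad x_t=Mx_{t-1}+Ky_t,
\end{equation}
where $x_t\in\R^d$, both $M$ and $M+KC$ are convergent, and $e_t$ is white noise under $g$ with variance $\Sigma_g\succ0$. The vector $x_t=\sum_{\tau\ge0}M^\tau Ky_{t-\tau}$ is what the agent remembers, and $e_t$ is her surprise. Her forecasts are $E^g_ty_{t+s}=C(M+KC)^{s-1}x_t$.

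I say that \emph{$d$ states are too few} if $f\notin\Tb_d$.

\subsection{The Notion of Fit}

Up to a constant that does not depend on $g$, twice the Kullback--Leibler divergence rate of $g$ from the truth is $\log\det\Sigma_g+\EE[e_t'\Sigma_g^{-1}e_t]$. By the Kolmogorov--Szeg\H{o} formula, this equals
\[
L(f,g)=h(g)+\oint\tr(g^{-1}f),\qquad\text{where}\quad h(g)=\oint\log\det g=\log\det\Sigma_g .
\]
A \emph{pseudo-true $d$-state model} minimizes $L(f,\cdot)$ over $\Theta_d$.

I call $h(g)$ the \emph{entropy} of $g$; it is twice the entropy rate, up to a constant. It measures how unpredictable the agent believes the world to be. I also write
\[
D(f,g)=L(f,g)-h(f)-n=\oint\big[\tr(g^{-1}f)-\log\det(g^{-1}f)-n\big].
\]
The integrand is nonnegative and vanishes only where $f=g$.

\section{Characterization of Pseudo-True Models}\label{sec:char}

\subsection{Conservative Models and Compressions}

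The characterization involves two kinds of models. The first is defined by the discounted autocovariances
\[
\Phi_g(\beta)=\sum_{l\ge1}\beta^{l-1}\Gamma_l^g,\qquad \Phi_f(\beta)=\sum_{l\ge1}\beta^{l-1}\Gamma_l .
\]

\begin{definition}
A factor model $g$ is \emph{conservative} if $\Gamma_0^g=\Gamma_0$ and $\Phi_g(\beta)\preceq\Phi_f(\beta)$ for all $\beta\in[0,1)$.
\end{definition}

A conservative model has the right variance and does not overstate persistence in any direction at any discount factor. It may overstate autocovariances at particular lags.

\begin{definition}
Let $P$ be a finite-rank orthogonal projection on $\HH$, and let $F_P=F^{1/2}PF^{1/2}$. The \emph{compression} $f_P$ is the model with autocovariances $H^*F_P^lH$, $l\ge0$.
\end{definition}

A compression differs from \eqref{eq:HF} only in the persistence operator, which satisfies $0\preceq F_P\preceq F$. If $P$ has rank at most $d$, then $f_P$ is a conservative $d$-factor model (Lemma~\ref{lem:compress}).

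\subsection{The Minimum-Entropy Principle}

\begin{theorem}[minimum entropy]\label{thm:main}
Suppose the true process is completely monotone, and let $d\ge1$. A pseudo-true $d$-state model exists, and the following statements about a model $g$ are equivalent:
\begin{itemize}
\item[(i)] $g$ is a pseudo-true $d$-state model;
\item[(ii)] $g$ minimizes $L(f,\cdot)$ over $\Tb_d$;
\item[(iii)] $g$ has the lowest entropy among conservative $d$-factor models;
\item[(iv)] $g$ has the lowest entropy among compressions $f_P$ with $P$ of rank at most $d$.
\end{itemize}
If $d$ states are too few, then no such $g$ belongs to $\Tb_{d-1}$.
\end{theorem}

The theorem concerns global minimizers and requires no genericity assumption. In (iii) and (iv), the objective no longer compares the model with the data. The truth only determines which models are admissible, and the agent takes the admissible model that promises the smallest forecast errors.

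The proof combines two facts. First, an agent who remembers $d$ numbers is exposed to only $d$ directions in the space of shocks. Compressing the truth onto those directions leaves her likelihood unchanged. Second, a conservative model forecasts at least as well as it expects to. Together they assign to every $g\in\Tb_d$ a projection $P$ of rank at most $d$ with
\begin{equation}\label{eq:key}
L(f,g)\;=\;n+h(f_P)+D(f_P,g)\;\ge\;L(f,f_P)+D(f_P,g).
\end{equation}
So any model that differs from its own compression is strictly beaten by it.

\subsection{The Forecasting Rule}

The relevant projections have an explicit form.

\begin{proposition}\label{prop:rule}
Suppose the true process is completely monotone and $d$ states are too few. For every pseudo-true $d$-state model $g$, there are $\eta_j\in[0,1)$ and $p_j\in\R^n$ such that all time-$t$ forecasts are linear functions of
\[
x_{jt}=\sum_{\tau\ge0}\eta_j^\tau\,p_j'y_{t-\tau},\qquad j=1,\dots,d.
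\]
The model is the compression onto the span of the vectors $(I-\eta_jF)^{-1}F^{1/2}Hp_j$. For $l\ge1$,
\[
\Gamma_l^g=Y(S_0^{-1}S_1)^{l-1}S_0^{-1}Y',\qquad
(S_k)_{ij}=\int\frac{a^{k+1}\;p_i'\,d\mu(a)\,p_j}{(1-\eta_ia)(1-\eta_ja)},
\]
where the $j$th column of $Y$ is $\Phi_f(\eta_j)p_j$.
\end{proposition}

The agent runs $d$ adaptive-expectations rules side by side, each with its own index of the observables and its own rate of forgetting. The search in Theorem~\ref{thm:main}(iv) can be confined to $d$ rates and $d$ directions, however many shocks there are. With one observable, only the $d$ rates remain.

\subsection{Other True Processes}

The next result does not assume complete monotonicity.

\begin{proposition}\label{prop:outside}
\begin{itemize}
\item[(a)] If, for every $d$, some factor model minimizes $L(f,\cdot)$ over $\Tb_d$, then the true process is completely monotone.
\item[(b)] For every $d$, any pseudo-true $d$-state model $g$ satisfies $\Gamma_0^g=\Gamma_0$.
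\end{itemize}
\end{proposition}

Part (a) is a converse to Theorem~\ref{thm:main}. Part (b) extends Theorem~3 of Molavi (2022) from one state to any number. It does not assert that a pseudo-true model exists outside the completely monotone class.

\section{Behavioral Implications}\label{sec:behav}

\subsection{Persistence Bias}

Let $C_l=\Gamma_0^{-1/2}\Gamma_l\Gamma_0^{-1/2}$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $C_1$. In Molavi's Markovian solution, the agent tracks the components of $y_t$ associated with the $d$ largest of these. Let $\alpha_1\ge\alpha_2\ge\cdots$ be the persistences of the true shocks, defined in general as the Courant--Fischer values of $F$.

\begin{proposition}\label{prop:persist}
Suppose the true process is completely monotone and $d$ states are too few. Let $g=f_P$ be pseudo-true, with $P$ of rank at most $d$. Let $a_1\ge\dots\ge a_d$ be the persistences of its factors, that is, the nonzero eigenvalues of $F_P$.
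\begin{itemize}
\item[(a)] $a_i\le\alpha_i$ for every $i$, and
\[
\prod_{i=1}^d(1-a_i^2)\;\le\;\frac{\det\Sigma_g}{\det\Gamma_0}\;\le\prod_{i=1}^{\min\{d,n\}}(1-\lambda_i^2).
\]
\item[(b)] If $g$ is Markovian, then $d\le n$ and there are orthonormal vectors $u_1,\dots,u_d$ with $C_lu_i=\lambda_i^lu_i$ for all $l\ge1$.
\end{itemize}
\end{proposition}

Part (a) is the form that persistence bias takes when shocks are hidden. Taken together, the agent's factors are at least as persistent as the most persistent components of what she observes. One by one, they are no more persistent than the true shocks.

Part (b) says that the Markov restriction binds unless the $d$ most persistent components have exactly AR(1) autocovariances. It gives a negative answer to the question left open in Section~3.4 of Molavi (2022).

\begin{example}
Let $y_{1t}$ be AR(1) with persistence $0.9$. Let $y_{2t}$ be the sum of two further independent AR(1) shocks with persistences $0.8$ and $0.4$. The spectral radius of $C_l$ is $0.9^l$, so the process is exponentially ergodic in Molavi's sense. Two states are too few, and $y_{2t}$ is not AR(1). Hence no pseudo-true two-state model is Markovian.
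\end{example}

\subsection{Spurious Comovement}

When the observables are independent, one might expect the agent to divide her states among them and model each separately. Barring ties, Molavi's one-state and Markovian solutions do exactly that. The unrestricted solution need not.

For $a\in(0,1)$, let $k_a(l)=\sqrt{1-a^2}\,a^{l-1}$, $l\ge1$. This sequence is a unit vector in $\ell^2$. Fix $\alpha,\gamma\in(0,1)$ such that
\[
\langle k_\alpha,k_\gamma\rangle=\frac{\sqrt{(1-\alpha^2)(1-\gamma^2)}}{1-\alpha\gamma}=\frac15,
\]
for instance $\gamma=0.2$ and $\alpha\approx0.986$. Consider the bivariate Gaussian process with
\begin{equation}\label{eq:example}
\Gamma_0=I,\qquad\Gamma_l=\varepsilon\big(k_\alpha(l)+k_\gamma(l)\big)W\quad(l\ge1),\qquad W=\diag\big(\tfrac98,\tfrac78\big).
\end{equation}
For small $\varepsilon>0$, each variable is the sum of a slow shock, a fast shock, and noise. The two variables are independent at all leads and lags.

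\begin{theorem}[spurious comovement]\label{thm:comove}
Let the truth be \eqref{eq:example}, with $\varepsilon>0$ sufficiently small. Every pseudo-true two-state model $g$ has two factors with different persistences, and each factor loads on both variables. Under the true process, the correlation between $E^g_ty_{1,t+s}$ and $E^g_ty_{2,t+s}$ tends to $1$ or $-1$ as $s\to\infty$. Each of the two limits occurs for some pseudo-true model.
\end{theorem}

With four persistent shocks and two states, the agent must neglect two dimensions of persistence. She prefers to neglect the second variable, whose signal is weaker. But slow and fast autocorrelations overlap, so neglecting both in the same direction compounds the error. She does better by tilting the two neglected directions away from that variable in opposite senses. What she retains is then common to both variables.

Her model correctly says that the variables are contemporaneously uncorrelated, so the mistake is purely dynamic. Two agents with the same $d$ can hold opposite views about the sign of the link, and neither model fits better than the other.

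\subsection{Under- and Over-Extrapolation}

Let $\mathrm{err}_{t,s}=y_{t+s}-E^g_ty_{t+s}$ and $\mathrm{rev}_{t,s}=E^g_ty_{t+s}-E^g_{t-1}y_{t+s}$. The agent underreacts to a variable if her error covaries positively with it, and she overreacts if the covariance is negative. A \emph{window} of a sequence is a maximal set of consecutive indices at which it is strictly negative.

\begin{theorem}[present values]\label{thm:under}
Suppose the true process is completely monotone, and let $g$ be a pseudo-true $d$-state model.
\begin{itemize}
\item[(a)] The observable $y_t$ and all forecasts made at $t-1$ and $t$ have the same joint second moments under $g$ as under the truth.
\item[(b)] For every $\beta\in(0,1)$,
\[
\EE\Big[\Big(\sum_{s\ge1}\beta^s\,\mathrm{err}_{t,s}\Big)y_t'\Big]\succeq0 .
\]
\item[(c)] For every $c\in\R^n$, the sequence $s\mapsto\EE[(c'\mathrm{err}_{t,s})(c'y_t)]$ has at most $d$ windows.
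\end{itemize}
\end{theorem}

Consider any decision of the form $E_t^g\sum_{s\ge1}\beta^sc'y_{t+s}$, such as the valuation of an income or dividend stream. By (b), its regression coefficient on the fundamental $c'y_t$ is no larger than under rational expectations. This holds for all $c$, $\beta$, and $d$ at once.\footnote{Proposition~5 of Molavi (2022) finds weak over-extrapolation of the most persistent component under exponential ergodicity. There is no conflict. If the process is also completely monotone, Jensen's inequality forces that component to have AR(1) autocovariances, and the bias is zero.}

With a single observable, the bound in (c) is attained whenever $d$ states are too few.

\begin{theorem}[counting states]\label{thm:windows}
Suppose $n=1$, the true process is completely monotone, and $d$ states are too few. Every pseudo-true $d$-state model is an ARMA$(d,d)$ process with autoregressive polynomial $\prod_j(1-a_j\zeta)$ and moving-average polynomial $\prod_j(1-\eta_j\zeta)$, where
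\[
1>a_1>\eta_1>a_2>\dots>a_d>\eta_d>0 .
\]
\begin{itemize}
\item[(a)] Each of the sequences $\EE[\mathrm{err}_{t,s}\,y_t]$ and $\EE[\mathrm{err}_{t,s}\,\mathrm{rev}_{t,s}]$ is positive at $s=1$, is positive for all large $s$, and has exactly $d$ windows.
\item[(b)] Let $\beta\in(0,1)$. The covariance of $\sum_{s\ge1}\beta^s\mathrm{err}_{t,s}$ with $y_t$ is zero if $\beta\in\{\eta_1,\dots,\eta_d\}$ and positive otherwise. Its covariance with the surprise $e_t$ is negative if and only if $\eta_j<\beta<a_j$ for some $j$.
\end{itemize}
\end{theorem}

The second sequence in (a) has the sign of the Coibion--Gorodnichenko coefficient at horizon $s$. An econometrician who knows these signs can read off $d$. This is a population statement: some windows may be distant or shallow, and therefore hard to detect in a sample. Part (b) shows that the same investor overreacts to news in valuing claims of some durations and underreacts in valuing others.

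\section{Conclusion}\label{sec:concl}

When autocovariances are completely monotone, the best simple model of any dimension is the most predictable compression of the truth. The principle signs the agent's present-value errors. With one observable, it also ties the number of her states to the number of windows in which she overreacts. And it shows that common factors in beliefs need not reflect common shocks.

The entropy minimization is not a convex problem, and I do not provide a closed-form solution for it. I have also taken the true process as given. In equilibrium, the agent's filtering can feed back into the observables and take them outside the completely monotone class. Which of the sign restrictions survive that feedback is an open question.

\appendix
\section{Proofs}

For $g\in\Tb_d$, write $g^{-1}=\sum_l\Delta_l\zeta^l$, where $\Delta_{-l}=\Delta_l'$. These coefficients decay geometrically. Hence, for any spectral density $f$ with autocovariances $\Gamma_l$,
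\begin{equation}\label{eq:parseval}
\oint\tr(g^{-1}f)=\tr(\Delta_0\Gamma_0)+2\sum_{l\ge1}\tr(\Delta_l'\Gamma_l).
\end{equation}
The spectral density of a unit-variance AR(1) process is
\[
\kappa_a(\omega)=\sum_la^{|l|}\zeta^l=\frac{1-a^2}{1+a^2-2a\cos\omega}\ge\frac{1-a}{1+a},
\]
so the factor model \eqref{eq:factor} has $g=R+\sum_j\kappa_{a_j}b_jb_j'$. Finally, let $G=F^{1/2}H$, so that $\Gamma_l=G^*F^{l-1}G$ for $l\ge1$.

\subsection*{Proof of Theorem \ref{thm:main}}

The proof uses four lemmas.

\begin{lemma}\label{lem:inverse}
(a) If $g$ has the innovations form \eqref{eq:innov}, there is an $n\times d$ matrix $N$ with $\Delta_l=-NM^{l-1}K$ for $l\ge1$.

(b) If $g$ is a factor model with $k$ factors, there are $\eta_j\in[0,1)$ and $p_j\in\R^n$ with $\Delta_l=-\sum_{j=1}^k\eta_j^{l-1}p_jp_j'$ for $l\ge1$.
\end{lemma}

\begin{proof}
(a) We have $e_t=\sum_{j\ge0}\Pi_jy_{t-j}$, with $\Pi_0=I$ and $\Pi_j=-CM^{j-1}K$. Thus $g^{-1}=\Pi(\zeta)^*\Sigma_g^{-1}\Pi(\zeta)$, where $\Pi(\zeta)=\sum_j\Pi_j\zeta^j$. For $l\ge1$,
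\[
\Delta_l=\sum_{j\ge0}\Pi_j'\Sigma_g^{-1}\Pi_{j+l}=-\Big(\sum_{j\ge0}\Pi_j'\Sigma_g^{-1}CM^j\Big)M^{l-1}K .
\]

(b) Put $\chi=\cos\omega$, $\tau(a)=2a/(1+a^2)$, and $\rho(a)=(1-a^2)/(1+a^2)$. Then $\kappa_a=\rho(a)/(1-\tau(a)\chi)$. Let $T=\diag(\tau(a_j))$, and let $V$ be the $k\times n$ matrix with rows $\sqrt{\rho(a_j)\tau(a_j)}\,b_j'$. Then
\[
g=g_0+\chi V'(I-\chi T)^{-1}V,\qquad g_0=R+V'T^{-1}V\succ0 .
\]
Let $\widetilde T=T-Vg_0^{-1}V'$. The matrix $\left(\begin{smallmatrix}T&V\\V'&g_0\end{smallmatrix}\right)$ is positive semidefinite, because $T\succ0$ and the Schur complement of $T$ is $R$. Its other Schur complement is $\widetilde T$. Hence $0\preceq\widetilde T\preceq T\prec I$. The Woodbury identity gives
\[
g^{-1}=g_0^{-1}-\chi\,g_0^{-1}V'(I-\chi\widetilde T)^{-1}Vg_0^{-1}.
\]
Diagonalize $\widetilde T$ orthogonally, and write its eigenvalues as $\tau(\eta_j)$ with $\eta_j\in[0,1)$. For some $r_j\in\R^n$,
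\[
g^{-1}=g_0^{-1}-\sum_j\frac{\chi}{1-\tau(\eta_j)\chi}\,r_jr_j' .
\]
For $\eta>0$, we have $\chi/(1-\tau(\eta)\chi)=(\kappa_\eta/\rho(\eta)-1)/\tau(\eta)$. Its Fourier coefficient at $l\ge1$ is $\eta^{l-1}(1+\eta^2)^2/(2(1-\eta^2))$. This formula is also correct for $\eta=0$. Rescaling each $r_j$ gives $p_j$.
\end{proof}

\begin{lemma}\label{lem:compress}
If $P$ has rank at most $d$, then $f_P$ is a $d$-factor model with variance $\Gamma_0$. For $|\beta|<1$ and $c\in\R^n$,
\begin{equation}\label{eq:ritz}
c'\Phi_{f_P}(\beta)c=\max_{u\in\ran P}\big\{2\langle u,Gc\rangle-\langle u,(I-\beta F)u\rangle\big\},
\end{equation}
and $c'\Phi_f(\beta)c$ is the maximum of the same expression over $\HH$. In particular, $\Phi_{f_P}\preceq\Phi_f$ on $(-1,1)$, and $f_P$ is conservative.
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_k$ be orthonormal eigenvectors for the nonzero eigenvalues $a_j$ of $F_P$. Then $k\le d$ and $0<a_j\le\langle u_j,Fu_j\rangle<1$. So \eqref{eq:factor} holds with $b_j=H^*u_j$ and $R=H^*(I-\sum_ju_ju_j^*)H\succeq0$.

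For $l\ge1$,
\begin{equation}\label{eq:GammaP}
\Gamma_l^{f_P}=G^*P(PFP)^{l-1}PG .
\end{equation}
Hence $\Phi_{f_P}(\beta)=G^*P(I-\beta PFP)^{-1}PG$, while $\Phi_f(\beta)=G^*(I-\beta F)^{-1}G$. Since $I-\beta F\succeq(1-|\beta|)I$, the two formulas follow by maximizing a strictly concave quadratic.
\end{proof}

\begin{lemma}\label{lem:pess}
If $g$ is a conservative factor model, then $L(f,g)\le n+h(g)$.
\end{lemma}

\begin{proof}
By \eqref{eq:parseval}, Lemma~\ref{lem:inverse}(b), and $\Gamma_0^g=\Gamma_0$,
\[
L(f,g)-n-h(g)=\oint\tr\big(g^{-1}(f-g)\big)=-2\sum_jp_j'\big(\Phi_f(\eta_j)-\Phi_g(\eta_j)\big)p_j\le0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:match}
Let $g\in\Tb_d$, and fix any innovations form \eqref{eq:innov} of $g$. Let $P$ be the orthogonal projection onto the range of
\[
X=\sum_{l\ge0}F^lGK'(M')^l:\R^d\to\HH .
\]
Then
\begin{equation}\label{eq:interp}
\sum_{l\ge1}\Gamma_lK'(M')^{l-1}=\sum_{l\ge1}\Gamma^{f_P}_lK'(M')^{l-1},
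\end{equation}
and $L(f,g)=n+h(f_P)+D(f_P,g)$.
\end{lemma}

\begin{proof}
The series converges because $\|F\|\le1$ and $M$ is convergent. It satisfies $X=GK'+FXM'$. Applying $P$ and using $PX=X$ gives $X=PGK'+(PFP)XM'$. Iterating,
\[
X=\sum_{l\ge0}(PFP)^lPGK'(M')^l .
\]
The left side of \eqref{eq:interp} is $G^*X$. By the last display and \eqref{eq:GammaP}, the right side is $G^*PX$. The two are equal.

By \eqref{eq:parseval} and Lemma~\ref{lem:inverse}(a),
\[
\oint\tr(g^{-1}f)=\tr(\Delta_0\Gamma_0)-2\tr\Big(N'\sum_{l\ge1}\Gamma_lK'(M')^{l-1}\Big).
\]
Neither term changes when $f$ is replaced by $f_P$. Therefore $L(f,g)=L(f_P,g)=n+h(f_P)+D(f_P,g)$.
\end{proof}

Lemmas~\ref{lem:compress}--\ref{lem:match} establish \eqref{eq:key}. The rest of the proof has three steps.

\paragraph*{Step 1: The minimum in (iii) is attained.}
White noise with variance $\Gamma_0$ is conservative, so there is a minimizing sequence $g_\nu$. Add zero loadings so that each term has $d$ factors. The variance constraint bounds $R$ and the $b_j$. Along a subsequence, the parameters converge to some $(R,b_j,a_j)$ with $a_j\in[0,1]$. The limit satisfies $R+\sum_jb_jb_j'=\Gamma_0$ and
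\[
\sum_j\frac{a_j}{1-\beta a_j}\,b_jb_j'\preceq\Phi_f(\beta),\qquad\beta\in[0,1).
\]
By dominated convergence, $(1-\beta)\Phi_f(\beta)=\int\frac{a(1-\beta)}{1-\beta a}\,d\mu\to0$ as $\beta\uparrow1$. Hence $b_j=0$ whenever $a_j=1$. Drop those factors, and absorb factors with $a_j=0$ into $R$. The result is a conservative $d$-factor model $g_*$.

For $\omega\ne0$, the function $\kappa_a(\omega)$ is continuous in $a\in[0,1]$, so $g_\nu(\omega)\to g_*(\omega)$. Each $g_\nu$ is bounded below by a constant matrix, and these matrices converge to $R+\sum_j\frac{1-a_j}{1+a_j}b_jb_j'\succ0$. Fatou's lemma gives $h(g_*)\le\liminf h(g_\nu)$. So $g_*$ attains the minimum, which I denote by $h_*$.

\paragraph*{Step 2: Equivalence.}
Take $g\in\Tb_d$, with $P$ as in Lemma~\ref{lem:match}. Since $f_P$ is conservative,
\[
L(f,g)=n+h(f_P)+D(f_P,g)\ge n+h_* .
\]
By Lemma~\ref{lem:pess}, every model satisfying (iii) attains this bound. So (iii) implies (ii), and the minimum over $\Tb_d$ is $n+h_*$.

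If $g$ satisfies (ii), the display forces $g=f_P$ and $h(g)=h_*$. Compressions are conservative, so (ii) implies (iv), and the minimum in (iv) is $h_*$. Consequently (iv) implies (iii).

The minimizers over $\Tb_d$ are therefore factor models, and they lie in $\Theta_d\subseteq\Tb_d$. This proves existence and the equivalence of (i) and (ii). The argument also shows the following, which is used below:
\begin{equation}\label{eq:fixed}
\text{if $g$ is pseudo-true, then $g=f_P$ in Lemma~\ref{lem:match}, for every innovations form of $g$ with at most $d$ states.}
\end{equation}

\paragraph*{Step 3: All states are used.}
Suppose a pseudo-true $g$ lies in $\Tb_{d-1}$. By \eqref{eq:fixed}, $g=f_P$ with $P$ of rank at most $d-1$. Fix $c\in\R^n$ and $\beta\in[0,1)$. Let $\widetilde P$ project onto the span of $\ran P$ and $(I-\beta F)^{-1}Gc$, and put $\tilde g=f_{\widetilde P}$.

By \eqref{eq:ritz}, $\Phi_g\preceq\Phi_{\tilde g}$ on $[0,1)$. Lemma~\ref{lem:pess}, applied with $\tilde g$ as the truth, gives $h(\tilde g)+D(\tilde g,g)\le h(g)=h_*$. Since $h(\tilde g)\ge h_*$, we get $\tilde g=g$.

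The range of $\widetilde P$ contains the unconstrained maximizer in \eqref{eq:ritz}, so $c'\Phi_g(\beta)c=c'\Phi_f(\beta)c$. As $c$ and $\beta$ were arbitrary and the variances agree, $g=f$. Thus $d$ states are not too few.\qed

\subsection*{Proof of Proposition \ref{prop:rule}}

Lemma~\ref{lem:inverse}(a) shows that $\Tb_k$ is closed under $g\mapsto g^{-1}$ for every $k$. Since $g\notin\Tb_{d-1}$, the sequence $(\Delta_l)_{l\ge1}$ has no realization of dimension less than $d$. The two realizations in Lemma~\ref{lem:inverse} are therefore minimal, and minimal realizations of a sequence are similar. After a change of basis for $x_t$, we have $M=\diag(\eta_j)$, and $K$ has rows $p_j'$. This gives the formula for $x_{jt}$.

The columns of $X$ are now $(I-\eta_jF)^{-1}Gp_j$, and $g=f_P$ by \eqref{eq:fixed}. The columns are independent because $g\notin\Tb_{d-1}$, so $P=X(X^*X)^{-1}X^*$. Substitute this in \eqref{eq:GammaP}, and note that $G^*X=Y$ and $X^*F^kX=S_k$.\qed

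\subsection*{Proof of Proposition \ref{prop:outside}}

\paragraph*{Part (a).}
The Yule--Walker autoregression of order $k$ belongs to $\Tb_{nk}$. Its value of $L(f,\cdot)$ is $n$ plus the log determinant of its residual variance, which tends to $n+h(f)$ as $k\to\infty$. So the minimizing factor models $g_d$ satisfy $D(f,g_d)\to0$. Along a subsequence, the integrand of $D$ tends to zero almost everywhere, and hence $g_d\to f$ almost everywhere.

Write $g_d(\omega)=\int(1+a^2-2a\cos\omega)^{-1}d\nu_d(a)$, where $\nu_d$ is a positive semidefinite measure on $[0,1)$. The kernel is at least $1/4$, so convergence at one frequency bounds the masses of the $\nu_d$. Let $\nu$ be a weak limit point on $[0,1]$. The kernel is continuous in $a$ for $\omega\neq0$, so $f(\omega)=\int(1+a^2-2a\cos\omega)^{-1}d\nu(a)$ almost everywhere.

The kernel averages to $1/(1-a^2)$ over frequencies, and $f$ is integrable. Thus $\nu(\{1\})=0$, and $d\mu=d\nu/(1-a^2)$ is a finite measure with $f=\int\kappa_a\,d\mu$.

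\paragraph*{Part (b).}
I first show that $g_S=(g^{-1}+S)^{-1}$ belongs to $\Theta_d$ for every small real symmetric matrix $S$. Write $g=R+B'\Psi^{-1}B$, where $\Psi=(I-A\zeta)^*Q^{-1}(I-A\zeta)$. With $J=(I+SR)^{-1}$,
\[
g_S-RJ=J'(g-R)(I+Sg)^{-1}=(BJ)'\big(\Psi+BJSB'\big)^{-1}(BJ).
\]
Here $JS$ is symmetric, and $RJ=R^{1/2}(I+R^{1/2}SR^{1/2})^{-1}R^{1/2}\succeq0$.

For small $S$, the function $\Psi+BJSB'$ is a positive definite trigonometric polynomial of degree at most one with real coefficients. By the matrix Fej\'er--Riesz theorem (Dritschel and Rovnyak, 2010), any such polynomial equals $(I-A_S\zeta)^*Q_S^{-1}(I-A_S\zeta)$ for a real convergent $A_S$ and a real $Q_S\succ0$. Hence $g_S\in\Theta_d$.

It follows that $S=0$ is a local minimizer of
\[
L(f,g_S)=\oint\big[-\log\det(g^{-1}+S)+\tr\big((g^{-1}+S)f\big)\big].
\]
The gradient at $S=0$ is $\Gamma_0-\Gamma_0^g$, which must vanish.\qed

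\subsection*{Proof of Proposition \ref{prop:persist}}

An invertible linear change of observables shifts $L$ by a constant and preserves the model classes. So assume $\Gamma_0=H^*H=I$.

\paragraph*{Part (a).}
The bound $a_i\le\alpha_i$ follows from $F_P\preceq F$ and the Courant--Fischer principle.

Under $g$, we can write $y_t=H^*\xi_t$, where $\xi_t$ lives on the finite-dimensional span of the ranges of $H$ and $F_P$. It is a first-order autoregression with transition $F_P$ and innovation variance $I-F_P^2$. Observing $\xi_t$ can only improve forecasts, so $\Sigma_g\succeq I-H^*F_P^2H$. The matrix $H^*F_P^2H$ has rank at most $d$, and its $i$th eigenvalue is at most $a_i^2$. This gives the lower bound.

For the upper bound, rotate $y_t$ so that $\Gamma_1=\diag(\lambda_i)$. Model the first $\min\{d,n\}$ coordinates as independent unit-variance AR(1) processes with persistences $\lambda_i$, and the others as independent unit-variance white noises. This model has $L=n+\sum_{i\le\min\{d,n\}}\log(1-\lambda_i^2)$. That value is at least $L(f,g)=n+\log\det\Sigma_g$.

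\paragraph*{Part (b).}
If $g$ is Markovian, then $\Gamma^g_l=(\Gamma^g_1)^l=U\Lambda^lU'$ for $l\ge1$, where $U'U=I$ and $\Lambda$ is positive and diagonal. The size of $\Lambda$ is at most $d$ by \eqref{eq:factor}, and it equals $d$ because $g\notin\Tb_{d-1}$. In particular, $d\le n$.

The model has an innovations form with $M=0$ and $K=U'$, for which $X=GU$. Let $\widetilde P$ project onto the range of $GU$. By \eqref{eq:fixed} and \eqref{eq:interp}, $g=f_{\widetilde P}$ and $\Gamma_1U=U\Lambda$. Also $F_{\widetilde P}HU=F^{1/2}\widetilde PGU=FHU$, so $U'\Gamma_2U=U'\Gamma_2^gU=\Lambda^2$. Therefore
\[
(FHU-HU\Lambda)^*(FHU-HU\Lambda)=\Lambda^2-2\Lambda^2+\Lambda^2=0,
\]
and $\Gamma_lU=U\Lambda^l$ for all $l$. Finally, $\det\Sigma_g=\det(I-\Lambda^2)$. By the upper bound in (a), $\Lambda$ must consist of the $d$ largest eigenvalues of $\Gamma_1$.\qed

\subsection*{Proof of Theorem \ref{thm:comove}}

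Let $k=k_\alpha+k_\gamma$ and $T_l=k(l)W$. For a two-factor model $g$ with variance $I$, rescale the loadings so that
\[
\Gamma_l^g=\varepsilon Z_l,\qquad Z_l=k_{a_1}(l)\,b_1b_1'+k_{a_2}(l)\,b_2b_2' .
\]
Define $\mathcal E(Z)=\sum_{l\ge1}\|T_l-Z_l\|^2$, using the Frobenius norm.

\paragraph*{Step 1: A uniform expansion.}
Suppose $g$ is conservative. Letting $\beta\uparrow1$ gives $\sum_lZ_l\preceq\sum_lT_l$. Each $Z_l$ is positive semidefinite, so $g=I+O(\varepsilon)$ uniformly in $\omega$ and over all such $g$. Also $f=I+O(\varepsilon)$. Expanding the integrand of $D$ to second order gives, uniformly over conservative $g$,
\begin{equation}\label{eq:weak}
D(f,g)=\tfrac12\oint\|f-g\|^2+O(\varepsilon^3)=\varepsilon^2\mathcal E(Z)+O(\varepsilon^3).
\end{equation}

\paragraph*{Step 2: A model that links the variables.}
Let $u_\pm=(1,\pm\sqrt5)'/\sqrt6$ and $r_\pm=W^{1/2}u_\pm$. The matrices $W-r_\pm r_\pm'$ are positive semidefinite of rank one. For small $\varepsilon$,
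\[
Z_l=k_\alpha(l)(W-r_+r_+')+k_\gamma(l)(W-r_-r_-')
\]
therefore defines a two-factor model with variance $I$. It is conservative because $Z_l\preceq T_l$. Since $\|r_\pm\|^2=11/12$ and $r_+'r_-=-13/24$,
\[
\mathcal E(Z)=2\Big(\frac{11}{12}\Big)^2+\frac25\Big(\frac{13}{24}\Big)^2=\frac{863}{480}<1.8 .
\]

\paragraph*{Step 3: If $a_1=a_2$, or some entry of $b_1$ or $b_2$ is zero, then $\mathcal E(Z)\ge117/64>1.82$.}
We have $\langle k_a,k_b\rangle=\sech(\operatorname{artanh}a-\operatorname{artanh}b)$. Let $2\ell$ be the distance between $\operatorname{artanh}\alpha$ and $\operatorname{artanh}\gamma$, so that $\cosh2\ell=5$. Let $\theta$ be the distance of $\operatorname{artanh}a$ from their midpoint. Then
\[
\langle k_a,k\rangle=\sech(\theta-\ell)+\sech(\theta+\ell)=\frac{2\cosh\theta\cosh\ell}{\cosh^2\theta+\sinh^2\ell}\le\coth\ell=\sqrt{3/2}.
\]
Since $\|k\|^2=12/5$, the squared distance from $k$ to any multiple of any $k_a$ is at least $9/10$.

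If each diagonal entry of $Z$ is a multiple of a single $k_a$, then $\mathcal E(Z)\ge(\frac{81}{64}+\frac{49}{64})\frac9{10}=\frac{117}{64}$. If one diagonal entry is identically zero, then $\mathcal E(Z)\ge\frac{49}{64}\cdot\frac{12}5>\frac{117}{64}$. These bounds cover the case $a_1=a_2$ and the case in which both loadings lie on coordinate axes.

Suppose only one loading, say $b_1$, lies on an axis. Then $T_l-k_{a_1}(l)b_1b_1'$ is diagonal for every $l$. As a function of $b_2$, the error $\mathcal E(Z)$ is a constant plus $\|b_2\|^4-2b_2'Vb_2$, with $V$ diagonal. Rotating $b_2$ onto the axis with the larger entry of $V$ does not increase it. This reduces the claim to the cases already covered.

\paragraph*{Step 4: Conclusion.}
By Theorem~\ref{thm:main}, every pseudo-true two-state model is a conservative two-factor model. By \eqref{eq:weak} and Steps 2 and 3, for small $\varepsilon$ it has $a_1\ne a_2$, and all entries of its loadings are nonzero.

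Label the factors $z_{1t},z_{2t}$ so that $a_1>a_2$. As $s\to\infty$, the vector $a_1^{-s}E^g_ty_{t+s}$ converges in true mean square to a nonzero multiple of $b_1E^g_tz_{1t}$. The scalar $E^g_tz_{1t}$ is a nonzero linear filter of $y$, because $z_{1t}$ is correlated with $y_t$ under $g$. Its true variance is finite and positive, because $f$ and $g$ are bounded above and away from zero. So the correlation tends to the sign of the product of the entries of $b_1$.

Changing the sign of $y_{2t}$ leaves $f$ unchanged. It maps pseudo-true models to pseudo-true models and reverses this limit.\qed

\subsection*{Proof of Theorem \ref{thm:under}}

I use Descartes' rule of signs in the following form (P\'olya and Szeg\H{o}, 1976, Part~V, Chapter~1). A nonzero real power series with radius of convergence $\rho\le\infty$ has no more zeros in $(0,\rho)$, counted with multiplicity, than its coefficients have sign changes.

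\begin{lemma}\label{lem:signs}
Let $\sigma$ be a finite nonnegative measure on $(0,1)$, let $a_1,\dots,a_d\in(0,1)$ be distinct, and let $c_j\in\R$. Put $\delta_s=\int a^sd\sigma-\sum_jc_ja_j^s$ for $s\ge1$.

(a) The sequence $\delta_s$ has at most $d$ windows.

(b) Suppose $\sigma$ is not concentrated on $\{a_1,\dots,a_d\}$, and $\sum_s\delta_s\beta^{s-1}$ has at least $2d$ zeros in $(0,1)$, counted with multiplicity. Then it has exactly $2d$. Moreover, $\delta_s>0$ for $s=1$ and for all large $s$, and there are exactly $d$ windows.
\end{lemma}

\begin{proof}
Call $s_0<\dots<s_{2d}$ a \emph{chain} if $(-1)^i\delta_{s_i}\le0$ for all $i$. Given a chain, choose a nonzero polynomial $r(a)=\sum_ir_ia^{s_i}$ with a double zero at each $a_j$. This is possible because there are $2d$ linear conditions on $2d+1$ coefficients. By Descartes' rule, the $r_i$ are nonzero and alternate in sign, the zeros at the $a_j$ are exactly double, and there are no other positive zeros. Normalize $r_0>0$. Then $r>0$ on $(0,1)\setminus\{a_1,\dots,a_d\}$, and
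\[
0\ge\sum_ir_i\delta_{s_i}=\int r\,d\sigma\ge0 .
\]
So every $\delta_{s_i}$ is zero, and $\sigma$ is concentrated on the $a_j$.

(a) With $d+1$ windows, one index from each window and one from each gap between them would form a chain with $\delta_{s_0}<0$. This is impossible.

(b) Now there is no chain at all. In particular, $\delta$ is not identically zero and has at most $2d$ sign changes. By Descartes' rule, it has exactly $2d$ sign changes, and its generating function has exactly $2d$ zeros in $(0,1)$.

Take a strictly alternating subsequence of length $2d+1$. It is not a chain, so it starts and ends with a positive term. Its $d$ negative terms lie in different windows, and by (a) there are no other windows. A nonpositive term before its first index or after its last would complete a chain. So all such terms are positive.
\end{proof}

\paragraph*{Part (a).}
Fix an innovations form of $g$, and let $Y=\EE[y_tx_{t-1}']=\sum_{l\ge1}\Gamma_lK'(M')^{l-1}$. By \eqref{eq:fixed} and \eqref{eq:interp}, $Y$ has the same value under $g$. So does the variance of $y_t$. Under either law, the variance of $x_t$ is the unique solution $S$ of
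\[
S=MSM'+KYM'+MY'K'+K\Gamma_0K' .
\]
Thus $(y_t,x_{t-1})$ has the same variance under both laws. All forecasts made at $t-1$ and $t$ are linear functions of this vector.

\paragraph*{Parts (b) and (c).}
By (a) and iterated expectations under $g$, we have $\EE[(E^g_ty_{t+s})y_t']=\Gamma_s^g$. Hence
\begin{equation}\label{eq:err}
\EE[\mathrm{err}_{t,s}\,y_t']=\Gamma_s-\Gamma_s^g .
\end{equation}
The matrix in (b) is therefore $\beta(\Phi_f(\beta)-\Phi_g(\beta))$, which is positive semidefinite by Theorem~\ref{thm:main}.

For (c), apply Lemma~\ref{lem:signs}(a) to $c'(\Gamma_s-\Gamma^g_s)c$, with $\sigma$ the restriction of $c'\mu c$ to $(0,1)$. If $g$ has fewer than $d$ distinct persistences, add points $a_j$ with zero coefficients.\qed

\subsection*{Proof of Theorem \ref{thm:windows}}

\paragraph*{Step 1: The ARMA form.}
By Theorem~\ref{thm:main}, $g$ has $d$ factors with nonzero loadings and distinct persistences $a_1>\dots>a_d$. Let $\mu^g$ put mass $R$ at $0$ and mass $b_j^2$ at $a_j$. Because $d$ states are too few, $\mu$ gives positive mass to $(0,1)\setminus\{a_1,\dots,a_d\}$.

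Put $\chi=\cos\omega$ and $m(a)=(a+1/a)/2$, which is decreasing on $(0,1)$. Since $|1-a\zeta|^2=2a(m(a)-\chi)$,
\[
g=R+\sum_j\frac{c_j}{m(a_j)-\chi},\qquad c_j>0 .
\]
This rational function of $\chi$ has a zero between each pair of consecutive poles. If $R>0$, it also has a zero beyond the largest pole. By a degree count, it has no others. Therefore
\[
g=\Sigma_g\frac{|\vartheta(\zeta)|^2}{|\phi(\zeta)|^2},\qquad\phi(\zeta)=\prod_j(1-a_j\zeta),\qquad\vartheta(\zeta)=\prod_j(1-\eta_j\zeta),
\]
with $a_1>\eta_1>\dots>a_d>\eta_d\ge0$. Here $\eta_d=0$ only if $R=0$.

\paragraph*{Step 2: A quadrature identity.}
The polynomials $\vartheta(\zeta)/(1-\eta_j\zeta)$ form a basis of the polynomials of degree less than $d$. So $1-\phi/\vartheta$ is a linear combination of the functions $\zeta/(1-\eta_j\zeta)$. This gives an innovations form with $M=\diag(\eta_j)$ and $K=(1,\dots,1)'$, in which $\det(I-\zeta(M+KC))=\phi(\zeta)$.

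Let $d\nu=a\,d(\mu-\mu^g)$, so that
\[
\Phi_f(\beta)-\Phi_g(\beta)=\int\frac{d\nu(a)}{1-\beta a}.
\]
By \eqref{eq:fixed} and \eqref{eq:interp}, this function vanishes at every $\eta_j$. It is nonnegative on $(-1,1)$ by Lemma~\ref{lem:compress}, so its derivative also vanishes there. Thus $\nu$ annihilates the $2d$ linearly independent functions $(1-\eta_ja)^{-1}$ and $a(1-\eta_ja)^{-2}$. Each has the form $r/\vartheta^2$ with $\deg r\le2d-1$. Counting dimensions,
\begin{equation}\label{eq:quad}
\int\frac{r(a)}{\vartheta(a)^2}\,d\nu(a)=0\qquad\text{for every polynomial $r$ of degree at most $2d-1$.}
\end{equation}

Take $r(a)=\prod_j(a-a_j)^2$, and apply \eqref{eq:quad} to the polynomial $(r(a)-r(0)\vartheta(a)^2)/a$. Since $\mu$ and $\mu^g$ have equal mass,
\[
0<\int\frac r{\vartheta^2}\,d\mu=\int\frac r{\vartheta^2}\,d\mu^g=R\,r(0).
\]
So $R>0$ and $\eta_d>0$.

\paragraph*{Step 3: Covariances with the level.}
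By \eqref{eq:err}, $\EE[\mathrm{err}_{t,s}\,y_t]=\int a^s\,d(\mu-\mu^g)$. The generating function of this sequence is $\Phi_f-\Phi_g$, which has a double zero at each $\eta_j\in(0,1)$. Lemma~\ref{lem:signs}(b) and the inequality $\Phi_g\le\Phi_f$ give all the claims about covariances with $y_t$.

\paragraph*{Step 4: Covariances with news.}
The surprise $e_t$ is obtained by applying the filter $\phi/\vartheta$ to $y_t$. Hence $\EE[y_{t+s}e_t]=\int a^s\frac{\phi(a)}{\vartheta(a)}\,d\mu$. By Theorem~\ref{thm:under}(a) and iterated expectations under $g$, the moment $\EE[(E^g_ty_{t+s})e_t]$ is the same integral against $\mu^g$. So
\[
\delta_s:=\EE[\mathrm{err}_{t,s}\,e_t]=\int a^s\frac{\phi(a)}{\vartheta(a)}\,d(\mu-\mu^g),\qquad
\sum_{s\ge1}\delta_s\beta^{s-1}=\int\frac{\phi(a)\vartheta(a)}{1-\beta a}\,\frac{d\nu(a)}{\vartheta(a)^2}.
\]
When $\beta$ is one of the $2d$ numbers $a_j,\eta_j$, the function $\phi(a)\vartheta(a)/(1-\beta a)$ is a polynomial of degree $2d-1$. By \eqref{eq:quad}, the generating function vanishes at these $2d$ points.

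Since $\phi/\vartheta>0$ on $[0,1]$, Lemma~\ref{lem:signs}(b) applies. It gives the sign pattern in part (a) for $\delta_s$. It also shows that these zeros are simple and are the only ones in $(0,1)$. The generating function equals $\delta_1>0$ at $\beta=0$, so it is negative exactly on the intervals $(\eta_j,a_j)$. This proves part (b).

Finally, $\mathrm{rev}_{t,s}=\psi_se_t$, where $\psi_s=\Sigma_g^{-1}\int a^s\frac{\phi(a)}{\vartheta(a)}\,d\mu^g>0$. So $\EE[\mathrm{err}_{t,s}\,\mathrm{rev}_{t,s}]$ has the sign of $\delta_s$, which completes part (a).\qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angeletos, G.-M., Z. Huo, and K. Sastry (2021). Imperfect macroeconomic expectations: Evidence and theory. \emph{NBER Macroeconomics Annual} 35.

Baratchart, L., and F. Wielonsky (1993). Rational approximation in the real Hardy space $H_2$ and Stieltjes integrals: A uniqueness theorem. \emph{Constructive Approximation} 9.

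Benner, P., and T. Breiten (2014). On optimality of approximate low rank solutions of large-scale matrix equations. \emph{Systems \& Control Letters} 67.

Berk, R. (1966). Limiting behavior of posterior distributions when the model is incorrect. \emph{Annals of Mathematical Statistics} 37.

Coibion, O., and Y. Gorodnichenko (2015). Information rigidity and the expectations formation process: A simple framework and new facts. \emph{American Economic Review} 105.

Dritschel, M., and J. Rovnyak (2010). The operator Fej\'er--Riesz theorem. In \emph{A Glimpse at Hilbert Space Operators}. Birkh\"auser.

Eliaz, K., R. Spiegler, and Y. Weiss (2021). Cheating with models. \emph{American Economic Review: Insights} 3.

Flagg, G., C. Beattie, and S. Gugercin (2012). Convergence of the iterative rational Krylov algorithm. \emph{Systems \& Control Letters} 61. arXiv:1107.5363.

Georgiou, T. (2006). Relative entropy and the multivariable multidimensional moment problem. \emph{IEEE Transactions on Information Theory} 52.

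Granger, C. (1980). Long memory relationships and the aggregation of dynamic models. \emph{Journal of Econometrics} 14.

Grimme, E. (1997). \emph{Krylov Projection Methods for Model Reduction}. PhD thesis, University of Illinois.

Lindquist, A. (2007). Prediction-error approximation by convex optimization. In \emph{Modeling, Estimation and Control}. Springer.

Lindquist, A., and G. Picci (2015). \emph{Linear Stochastic Systems}. Springer.

McVinish, R. (2008). Optimising prediction error among completely monotone covariance sequences. \emph{Electronic Communications in Probability} 13, 113--120.

Meier, L., and D. Luenberger (1967). Approximation of linear constant systems. \emph{IEEE Transactions on Automatic Control} 12, 585--588.

Molavi, P. (2022). Simple models and biased forecasts. arXiv:2202.06921. Numbered results refer to the revised version with the estimated business-cycle model.

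Molavi, P., A. Tahbaz-Salehi, and A. Vedolin (2024). Model complexity, expectations, and asset prices. \emph{Review of Economic Studies} 91, 2462--2507.

P\'olya, G., and G. Szeg\H{o} (1976). \emph{Problems and Theorems in Analysis II}. Springer.

Rabin, M., and D. Vayanos (2010). The gambler's and hot-hand fallacies: Theory and applications. \emph{Review of Economic Studies} 77.

Song, Y. (2026). The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816.

\endgroup
\end{document}
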